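# The Basic LP Has an Asymptotically Optimal Worst-Case Gap among Small Relaxations for Single-Pair Capacitated Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In *single-pair capacitated network design* we buy a cheapest set of edges that can carry $D$ units of flow between two given vertices. If $D$ and the capacities are integers and no capacity exceeds $U$, the basic linear programming relaxation has IP/LP ratio at most $U$. Carr, Fleischer, Leung and Phillips removed the dependence on $U$ by adding knapsack cover inequalities for every cut. We ask how much of this improvement a small relaxation can provide. We allow any linear or semidefinite program, with extra variables, whose constraints depend on the network but not on the costs.

We show that in the worst case it provides essentially none. There is a constant $\gamma>0$ with the following property. For all large $n$ and every integer $U$ between $2$ and $2^{n^\gamma}$, some network with at most $n$ vertices and capacities at most $U$ forces every such relaxation of size at most $2^{n^\gamma}$ to have ratio at least $(1-n^{-\gamma})U$. In this range the bound $U$ is therefore optimal, including its leading constant.

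We also give networks on which the knapsack cover inequalities achieve ratio at most 2, while every such relaxation of size at most $2^{n^\gamma}$ has ratio at least $2^{n^\gamma-1}$. The lower bounds extend to fixed charge network flow.

## 1 Introduction

Network design problems are commonly solved by writing an integer program and tightening its linear relaxation. When edges have different capacities the initial relaxation is poor, because it can buy a sliver of a large edge to make up a small shortfall. One remedy is to generate inequalities from an exponentially large family as they are needed. Another is to add variables, or semidefinite constraints, in the hope of obtaining one small program that is strong for all costs. This paper determines the worst-case limit of the second remedy.

A *network* consists of an undirected graph $G$ with edge set $E$, positive integer capacities $u(e)$, two vertices $s$ and $t$, and a positive integer demand $D$. An edge set is *feasible* if it has capacity at least $D$ in every $s$–$t$ cut. We assume that $E$ is feasible. Given costs $c\ge0$, the problem is

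$$
\text{(IP1)}\qquad \min\Big\{c\cdot x\ :\ \sum_{e\in C}u(e)x(e)\ge D\ \text{ for every $s$–$t$ cut } C,\quad x\in\{0,1\}^E\Big\}.
$$

We write $\mathrm{OPT}(c)$ for its value. The *basic LP* allows $x\in[0,1]^E$.

For a cut $C$ and a set $A\subseteq C$ with $u(A)<D$, the *knapsack cover (KC) inequality* is

$$
\sum_{e\in C\setminus A}\min\{u(e),\,D-u(A)\}\,x(e)\ \ge\ D-u(A).\tag{1.1}
$$

Carr, Fleischer, Leung and Phillips [6] proved that these inequalities reduce the IP/LP ratio to at most $\beta(G)+1$, whatever the capacities. Here $\beta(G)$ is the largest size of an inclusion-minimal $s$–$t$ cut in the underlying simple graph. Their algorithm for general graphs uses the ellipsoid method, and their combinatorial method requires polynomially many cuts. It is natural to ask whether some small formulation has comparable strength.

**1.1 Previous Work.** Chakrabarty, Chekuri, Khanna and Korula [7] showed that the LP with KC inequalities can have ratio $\Omega(n)$ for one demand pair on $n$ vertices. That bound concerns one particular relaxation. Bazzi, Fiorini, Huang and Svensson [2] approximated all KC inequalities of a single knapsack within a factor $1+\epsilon$ by an LP of quasi-polynomial size. Their construction can be applied cut by cut when there are few cuts. For capacitated facility location, Kolliopoulos and Moysoglou [13] ruled out restricted classes of small formulations.

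Lower bounds against arbitrary formulations rest on the factorization theorem of Yannakakis [23] and its extensions [4, 11]. Strong bounds are known for constraint satisfaction and related problems [14, 15, 17, 20].

The results closest to ours concern the odd cut inequalities $x(\delta(S))\ge1$ for perfect matchings. Rothvoss [22] proved that no small LP implies them. This remains true when the right-hand side is lowered to any fixed positive constant, both for linear programs [3] and for semidefinite programs [18]. Part [19] extends the linear case to right-hand sides of order $\log\log n/\log n$. In proof complexity, Göös et al. [10] exhibit a related phenomenon: low-degree Sherali–Adams refutations may need exponentially large coefficients.

We know of no published lower bound on the ratio of arbitrary small relaxations of IP1 that is superpolynomial in $n$, or that matches the basic LP.

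**1.2 Our results.** We use the standard model of extended formulations.

DEFINITION 1.1. *A* relaxation of size $R$ *for a network is a set $Q\subseteq\mathbb R^E$ that contains the incidence vector of every feasible set, and is the projection of a set defined by linear equations and one linear matrix inequality of order $R$. Its* ratio *is the least $\rho$ such that $\mathrm{OPT}(c)\le\rho\inf_{x\in Q}c\cdot x$ for all $c\ge0$.*

An LP with $R$ inequalities is the diagonal case. There is no restriction on the number of extra variables, the coefficients, or the time needed to construct $Q$. The same $Q$ must serve all cost vectors.

With capacities at most $U$, the basic LP has a formulation of size $O(|E|)$ and ratio at most $U$ (Theorem 2.1). Our main result, Theorem 4.3, is a matching lower bound. For large $n$ and every integer $2\le U\le2^{n^\gamma}$, we construct a network with at most $n$ vertices and capacities at most $U$ on which every relaxation of size at most $2^{n^\gamma}$ has ratio at least $(1-n^{-\gamma})U$. We obtain $\gamma=1/2000$ and have not tried to optimize it.

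At one end of this range, no polynomial-size relaxation achieves ratio $2-\epsilon$ on all networks with capacities 1 and 2. At the other end, the ratio of every small relaxation is exponential in a power of $n$, although $\beta(G)+1\le n^2$. After raising some capacities, the lower bound persists and the KC inequalities have ratio at most 2 (Corollary 4.4). So the compression of [2] cannot be extended from one cut to all cuts.

The idea is to hide a shortfall of one unit. A chain of $O(\log U)$ additions trades a missing unit for a $1/U$ fraction of a vertex of weight $U$. An integer solution must still buy a whole edge, but a small relaxation cannot detect that the trade uses fractional counts.

Section 2 builds the networks. Section 3 expresses the fractional trade as a linear functional that is nonnegative on low-degree squares. Interpolating to fractional counts is due to Grigoriev [12], and our symmetry reduction is a form of Potechin's [21]; see also [16].

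Section 4 passes from low-degree squares to all small relaxations, following the plan of Lee, Raghavendra and Steurer [17]. Kothari and Lin [14] carry out that plan by finding nearly low-degree square roots of averaged matrices. The preprint [18] does so for matchings, realizing a parity system by cells of vertices (see the account in [20]). Our blocks and Lemma 4.2 play the same roles. We prove what we need, but claim no novelty for that part of the method. The new ingredients are the weighted construction and a functional that attains the sharp value $1/U$ asymptotically.

## 2 The Networks

In this section we prove the two upper bounds and then describe the hard networks.

**2.1 The basic LP.** The following observation is standard.

THEOREM 2.1. *If all capacities are at most $U$, the basic LP is a relaxation of size $O(|E|)$ with ratio at most $U$.*

*Proof.* By the max-flow min-cut theorem, $x\in[0,1]^E$ satisfies the cut constraints exactly when some $s$–$t$ flow $f$ of value $D$ has $|f(e)|\le u(e)x(e)$ for all $e$. This gives the size bound. It also shows that the LP is a minimum-cost flow problem with unit costs $c(e)/u(e)$. Take an integral optimal flow. Its support is feasible and costs at most $\sum_ec(e)|f(e)|$, which is at most $U$ times the LP value. ■

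**2.2 Transportation networks and KC inequalities.** Let $V$ be a set of vertices with nonzero integer weights $b(v)$ that sum to zero. Let $D$ be the sum of the positive weights. Join $s$ to each positive vertex and $t$ to each negative vertex, giving the edge at $v$ capacity $|b(v)|$. We call these *terminal edges*. Join every positive vertex to every negative vertex by a *link* of capacity $\bar u$. We call the result a *transportation network*.

For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$. The cut around $S\cup\{s\}$ consists of $\delta(S)$ and terminal edges of total capacity $D-b(S)$.

THEOREM 2.2. *On a transportation network with $\bar u=D$, the basic LP with KC inequalities has ratio at most 2.*

*Proof.* Let $x$ be feasible for this LP. The cuts around $s$ and $t$ force $x=1$ on all terminal edges. If $b(S)>0$, apply (1.1) to the cut around $S\cup\{s\}$, taking $A$ to be its terminal edges. This gives $x(\delta(S))\ge1$. Taking complements gives the same inequality when $b(S)<0$.

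Let $f(S)=1$ if $b(S)\neq0$, and $f(S)=0$ otherwise. This function is *proper*: $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$. Goemans and Williamson [9] proved that if $f$ is a proper 0–1 function and $x\ge0$ satisfies $x(\delta(S))\ge f(S)$ for all $S$, then some forest of at most twice the cost of $x$ meets every $\delta(S)$ with $f(S)=1$.

Apply this to the links. Every component of the forest has weight zero, so its supplies can be routed to its demands with at most $D$ units on each link. The forest and the terminal edges therefore form a feasible set. ■

**2.3 Nodes, groups and packings.** Fix an integer $U\ge2$. We construct weights $b_0=1,b_1,\dots,b_k=U$. Each index $j\ge1$ has one or two *parents* among the earlier indices, and the two may coincide. The weights of the parents have the same sign and sum to $-b_j$.

From a positive weight $a$ we can append $-2a$ and then $2a$. Using $b_0$, we can also append $-(a+1)$ and then $a+1$. Following the binary digits of $U$ gives a sequence with $k\le4\log_2U$ and $1\le|b_j|\le U$.

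Let $e_0,\dots,e_k$ be the unit vectors of $\mathbb R^{k+1}$, and put $v_j=e_j+\sum_i e_i$, where $i$ runs over the parents of $j$ with multiplicity. With the same range of summation,

$$e_j-b_je_0=v_j-\sum_i(e_i-b_ie_0).$$

Since $\sum_i|b_i|=|b_j|$, induction shows that $e_j-b_je_0$ is a combination of $v_1,\dots,v_j$ with coefficients of absolute value at most $|b_j|$. In particular,

$$e_k-Ue_0=\sum_{j=1}^k\xi_jv_j\qquad\text{with all }|\xi_j|\le U.\tag{2.1}$$

From now on, $d\ge4\log_2U$ is an integer that exceeds a sufficiently large absolute constant. Put

$$\mu=d^{10},\qquad \nu=e_0+\mu\sum_{j=1}^kv_j .$$

Create $\nu_j$ *nodes* of *class* $j$, each of weight $b_j$. Number all nodes $1,\dots,p$, and write $b(i)$ for the weight of node $i$. Then $d^{10}\le p\le d^{12}$, and the nodes have total weight 1.

A *group of type $j$* is a set of nodes whose vector of class counts is $v_j$. It has two or three nodes and weight zero. Its *center* is its unique node of class $j$. A *packing* $z$ is a set of disjoint groups. Its *count vector* $\tau(z)\in\mathbb Z^k$ records the number of groups of each type. A packing with count vector $\tau$ leaves uncovered nodes with class counts

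$$a(\tau)=\nu-\sum_j\tau_jv_j .$$

Every packing leaves some node uncovered, because the total weight is 1.

Let $Y_i$ consist of all groups containing node $i$ and one further symbol $\bot$. Then $|Y_i|\le p^2$. Put $Y=Y_1\times\dots\times Y_p$. A packing $z$ defines a point $y(z)\in Y$, in which each node names the group covering it, or $\bot$ if there is none.

**2.4 Blocks, solutions and costs.** Put $h=5p^{42}$ and $N=h^3$. Replace node $i$ by a *block* with three parts:

- a set $V_i$ of $N+|Y_i|$ vertices of weight $b(i)$;
- a set $V_i'$ of $N$ vertices of weight $-b(i)$;
- one *anchor* vertex of weight $-b(i)$.

The total weight is $\sum_i(|Y_i|-1)b(i)$. This is the sum of the weights of all groups, so it is zero. Our network is the transportation network on these vertices, with any link capacity $\bar u\ge U$. Its number of vertices is $n_0\le p^{128}$.

A *layout* $\lambda_i$ of block $i$ assigns a distinct vertex of $V_i$, called a *port*, to each element of $Y_i$. It also matches the other $N$ vertices of $V_i$ perfectly with $V_i'$. Given layouts $\lambda=(\lambda_1,\dots,\lambda_p)$, let $F_\lambda$ consist of:

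- all terminal edges and all matching links;
- for each group, links from the port that its center assigns to it to the ports that its other nodes assign to it;
- in each block, the link from the port of $\bot$ to the anchor.

The links of $F_\lambda$ partition the weighted vertices into stars of weight zero. In each star the leaves have sign opposite to the center. Each link needs to carry only the absolute weight of its leaf, which is at most $U$. Hence $F_\lambda$ is feasible.

A *selection* $S_i$ in block $i$ consists of $h+1$ vertices of $V_i$ and $h$ vertices of $V_i'$. A union $S=S_1\cup\dots\cup S_p$ of selections has weight 1. Let $c_S$ be 1 on $\delta(S)$ and 0 elsewhere. The zero-cost edges in the cut around $S\cup\{s\}$ have capacity $D-1$, so

$$\mathrm{OPT}(c_S)\ge1.\tag{2.2}$$

In fact $c_S\cdot x\ge1$ is itself a KC inequality.

Given $\lambda$ and $y\in Y$, we draw $S$ at random as follows. Independently in each block, $S_i$ consists of the port of $y_i$ and $h$ matched pairs chosen uniformly without replacement. No matching link is cut, no anchor is selected, and the port of $C\in Y_i$ is selected exactly when $y_i=C$. Therefore

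$$c_S(F_\lambda)=M(y)\tag{2.3}$$

for a function $M$ of $y$ alone, which is a sum of functions of at most two coordinates. For a packing $z$, the value $M(y(z))$ is the number of uncovered nodes.

This random choice preserves cost exactly. The next lemma shows that it also nearly averages out any function of a selection. Put $\sigma=p^{-21}$.

LEMMA 2.3. *Let $\lambda_i$ and $y_i$ be uniform and independent. Then $S_i$ is a uniform selection, and every real function $f$ of $S_i$ with mean zero satisfies*

$$\mathbb E\big(\mathbb E[f\mid\lambda_i,y_i]\big)^2\le\sigma^2\,\mathbb Ef^2.$$

*Proof.* Scale so that $\mathbb Ef^2=1$. Call a distribution *symmetric* if it is invariant under all permutations of $V_i$ and of $V_i'$. The distribution of $S_i$ is symmetric, hence uniform. A symmetric distribution on pairs $(S,S')$ of selections has uniform marginals, so it satisfies $|\mathbb Ef(S)f(S')|\le1$.

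We compare two symmetric distributions on pairs. In the first, $S$ and $S'$ are drawn independently from the same random $(\lambda_i,y_i)$. Here $\mathbb Ef(S)f(S')$ is the quantity to be bounded. In the second, we pick $v\in V_i$ uniformly, and draw $S$ and $S'$ independently and uniformly from the selections containing $v$.

In both cases $S$ and $S'$ share a vertex of $V_i$. With probability at least $1-2h^2/N=1-2/h$ they share nothing else, and by symmetry they are then uniform among such pairs. So each distribution is $1-2/h$ times a common distribution plus $2/h$ times a symmetric one. The two values of $\mathbb Ef(S)f(S')$ thus differ by at most $4/h$.

The second value is $\mathbb Eg^2$, where $g(v)=\mathbb E[f\mid v\in S]$ has mean zero. Let $\bar g(S)$ be the average of $g$ over $S\cap V_i$. This set is a sample of size $h+1$ without replacement, so $\mathbb E\bar g^2\le\mathbb Eg^2/h$. Then

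$$\mathbb Eg^2=\mathbb E[f\bar g]\le(\mathbb Eg^2/h)^{1/2},$$

which gives $\mathbb Eg^2\le1/h$. The first value is therefore at most $5/h=\sigma^2$. ■

## 3 A Fractional Packing

Every packing leaves at least one node uncovered. In this section we show that low-degree squares cannot certify much more than $1/U$ uncovered nodes.

**3.1 Interpolation.** A function of a packing $z$ has *degree at most $\ell$* if it is a linear combination of indicators $[T\subseteq z]$, where $T$ is a packing of at most $\ell$ groups. Let $\Gamma$ be the group of permutations of the nodes that preserve classes.

A *pattern* $\pi=(T,A)$ consists of a packing $T$ and a set $A$ of nodes not covered by $T$. A packing $z$ *fits* $\pi$ if it contains $T$ and covers no node of $A$. Let $\alpha$ be the vector of class counts of $A$. A uniform packing with count vector $\tau$ fits $\pi$ with probability

$$q_\pi(\tau)=\frac1{N_\pi}\prod_{j=1}^k\binom{\tau_j}{\tau_j(T)}\prod_{j=0}^k\binom{a_j(\tau)}{\alpha_j},\tag{3.1}$$

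where $N_\pi$ is the number of patterns with the same $\tau(T)$ and $\alpha$. Indeed, the product counts the patterns of this kind that one packing fits, and $\Gamma$ permutes these patterns transitively.

The right side of (3.1) is a polynomial in $\tau$ of degree at most $|T|+|A|$. So if $f$ has degree at most $\ell\le\mu$, its average over packings with count vector $\tau$ is a polynomial in $\tau$ of degree at most $\ell$. This polynomial is unique, because every $\tau\in\{0,\dots,\mu\}^k$ occurs. We write $\mathbb E_\tau f$ for its value at any real $\tau$. The functional $\mathbb E_\tau$ is linear and $\Gamma$-invariant.

**3.2 The functional.** Put $\theta=1/U$ and $\tau^0_j=\mu-\xi_j/U$. By (2.1),

$$a(\tau^0)=\theta e_k,\qquad|\tau_j^0-\mu|\le1.$$

Thus $\mathbb E_{\tau^0}$ reports only $\theta$ uncovered nodes. It is negative on some squares, since $\binom\theta2<0$. We repair this by adding, with very small weight, count vectors that leave many nodes uncovered. The repair is cheap because the number of pairs of uncovered nodes grows quadratically, while their cost grows linearly.

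For $l=1,\dots,d+1$, let $\Delta_l=d^6l^2$, and obtain $\tau^l$ from $\tau^0$ by subtracting $\Delta_l$ from the last coordinate. Then $a(\tau^l)=\theta e_k+\Delta_lv_k$. Define

$$L=\frac{\mathbb E_{\tau^0}+w\sum_{l=1}^{d+1}\mathbb E_{\tau^l}}{1+(d+1)w},\qquad w=\frac{32(d+1)\theta}{d^{12}}.$$

LEMMA 3.1. *If $P$ has degree at most $d$, then $L(P^2)\ge0$.*

*Proof.* We first reduce to functions with many symmetries. Give the functions of degree at most $d$ the inner product $\sum_zf(z)g(z)$. The form $L(fg)$ is represented by a self-adjoint operator that commutes with $\Gamma$.

Suppose this operator has a negative eigenvalue. Some indicator $[T_0\subseteq z]$ with $|T_0|\le d$ has a nonzero projection $P$ on that eigenspace, and then $L(P^2)<0$. The projection commutes with $\Gamma$. So $P$ is invariant under every element of $\Gamma$ that fixes pointwise the set $J$ of nodes covered by $T_0$. Note that $|J|\le3d$. It suffices to prove $L(P^2)\ge0$ for such a function.

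Classify each packing by the pattern $\pi=(T,A)$ formed by its groups that meet $J$ and its uncovered nodes in $J$. Every packing fits exactly one of these patterns, and $|T|+|A|\le3d$. Two packings with the same pattern and count vector differ by an element of $\Gamma$ fixing $J$ pointwise. Hence on packings that fit $\pi$ we have $P(z)=P_\pi(\tau(z))$, where $P_\pi(\tau)$ is the average of $P$ over such packings with count vector $\tau$.

The function $P_\pi$ is a polynomial of degree at most $d$. To see this, consider the conditional probability that $z$ contains a given packing $T'$. It is zero if $T'\setminus T$ touches a node of $\pi$. Otherwise, the counting argument for (3.1) shows that it is a constant multiple of $\prod_j\binom{\tau_j-\tau_j(T)}{\tau_j(T'\setminus T)}$. We conclude that

$$\mathbb E_\tau P^2=\sum_\pi q_\pi(\tau)P_\pi(\tau)^2$$

on $\{0,\dots,\mu\}^k$. Both sides are polynomials of degree at most $5d\le\mu$, so the identity holds for all real $\tau$. It remains to show, for each $\pi$, that

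$$q_\pi(\tau^0)P_\pi(\tau^0)^2+w\sum_{l=1}^{d+1}q_\pi(\tau^l)P_\pi(\tau^l)^2\ \ge\ 0.\tag{3.2}$$

For $l\ge1$, each upper argument in (3.1) is a nonnegative integer or exceeds $3d$, so $q_\pi(\tau^l)\ge0$. Also $q_\pi(\tau^0)\ge0$ unless $A$ lies entirely in class $k$ and $|A|\ge2$. Assume that we are in this remaining case.

Only two factors of (3.1) change between $\tau^0$ and $\tau^l$. The factor for groups of type $k$ is multiplied by at least

$$1-\frac{3d\,\Delta_l}{\mu-3d}\ \ge\ \frac12 .$$

The factor for uncovered nodes of class $k$ satisfies

$$\left|\binom{\theta}{|A|}\right|\le\theta,\qquad\binom{\theta+\Delta_l}{|A|}\ge\binom{\Delta_l}{2}\ge\frac{d^{12}}4 .$$

By the choice of $w$, it follows that

$$w\,q_\pi(\tau^l)\ge4(d+1)\,|q_\pi(\tau^0)|.\tag{3.3}$$

Now restrict $P_\pi$ to the line through the points $\tau^l$. Lagrange interpolation expresses $P_\pi(\tau^0)$ as a combination of its values at $\tau^1,\dots,\tau^{d+1}$. The $l$th coefficient has absolute value

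$$\prod_{\substack{1\le j\le d+1\\ j\ne l}}\frac{j^2}{|j^2-l^2|}=\frac{2\,((d+1)!)^2}{(d+1-l)!\,(d+1+l)!}\le2 .$$

By Cauchy–Schwarz, $P_\pi(\tau^0)^2\le4(d+1)\sum_{l\ge1}P_\pi(\tau^l)^2$. Together with (3.3), this proves (3.2). ■

**3.3 Functions on $Y$.** Give $Y$ the uniform distribution. Split each factor of $\mathbb R^Y=\bigotimes_i\mathbb R^{Y_i}$ into the constants and their orthogonal complement. This gives the usual orthogonal decomposition

$$f=\sum_{J\subseteq\{1,\dots,p\}}f_J,\qquad f_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[f\mid y_{J'}].$$

The terms with $|J|=\ell$ form *level $\ell$*, a space of dimension at most $p^{3\ell}$. A function on $Y$ has *degree at most $\ell$* if its higher levels vanish. Equivalently, it is a sum of functions of at most $\ell$ coordinates.

Each indicator $[y_i(z)=C]$, including the case $C=\bot$, has degree at most 1 as a function of $z$. So substituting $y(z)$ does not increase degree. For $f$ on $Y$ of degree at most $2d$, define $L(f)$ by applying $L$ to $z\mapsto f(y(z))$.

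THEOREM 3.2. *On functions on $Y$ of degree at most $2d$, the functional $L$ satisfies:*

1. *$L(1)=1$, and $L(P^2)\ge0$ whenever $P$ has degree at most $d$;*
2. *$L(M)\le(1+1/d)/U$;*
3. *$|L(f)|\le p^{8d}\,\mathbb E|f|$.*

*Proof.* Part 1 follows from the definition of $L$ and Lemma 3.1.

For part 2, $M(y(z))$ is the sum of the coordinates of $a(\tau(z))$. Hence

$$L(M)\le\theta+3w\sum_l\Delta_l\le\theta+\frac{96(d+1)^4}{d^6}\,\theta\le(1+1/d)\,\theta .$$

For part 3, let $\chi$ be the indicator of an assignment to at most $d$ coordinates. Both $\chi$ and $1-\chi$ equal their own squares, so $0\le L(\chi)\le1$. The indicator of an assignment to at most $2d$ coordinates is a product $\chi\chi'$ of two such functions, and Cauchy–Schwarz gives $|L(\chi\chi')|\le1$. Expanding $f_J$ in these indicators,

$$|L(f_J)|\le p^{2|J|}\,\mathbb E|f_J|\le(2p^2)^{|J|}\,\mathbb E|f| .$$

Summing over $|J|\le2d$ gives a factor of at most $\sum_{\ell\le2d}(2p^3)^\ell\le p^{8d}$. ■

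## 4 Bounding All Small Relaxations

We now show that a small relaxation with a good ratio would give a low-degree certificate of the kind that Theorem 3.2 excludes. We write $\|\cdot\|_F$ for the Frobenius norm and *psd* for positive semidefinite.

**4.1 Square roots of nearly low degree.** The first lemma is a special case of an inequality of Ando [1].

LEMMA 4.1. *For psd matrices $X$ and $X'$ of the same order, $\|(\sqrt X-\sqrt{X'})^2\|_F\le\|X-X'\|_F$.*

*Proof.* Put $K_\pm=\sqrt X\pm\sqrt{X'}$, so that $X-X'=(K_-K_++K_+K_-)/2$. Work in an orthonormal eigenbasis of $K_-$, with eigenvalues $\kappa_i$. Since $K_+\pm K_-$ are psd, $(K_+)_{ii}\ge|\kappa_i|$. Thus $|(X-X')_{ii}|\ge\kappa_i^2$. Now square and sum. ■

For a matrix-valued function $\Psi$ on $Y$, let $\Psi^{>d}$ be the sum of its levels above $d$, taken entry by entry.

LEMMA 4.2. *For each union of selections $S$, let $B_S$ be a psd matrix of order $r$ with eigenvalues at most 1. There are layouts $\lambda$ and a matrix-valued function $\Psi$ on $Y$ such that*

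$$\Psi(y)\Psi(y)^{\mathsf T}=\mathbb E[B_S\mid\lambda,y]\quad\text{for all }y,\qquad\mathbb E_y\|\Psi^{>d}(y)\|_F^2\le r\,p^{-18d}.$$

*Proof.* Put $\omega=p^{20}$, so that $\omega\sigma=1/p$. Let $\Lambda_i$ be the operator on $\mathbb R^{Y_i}$ that fixes the constants and multiplies their orthogonal complement by $\sqrt\omega$. Define

$$H_j=\mathbb R^r\otimes\mathbb R^{Y_1}\otimes\dots\otimes\mathbb R^{Y_j},\qquad W_j=I\otimes\Lambda_1\otimes\dots\otimes\Lambda_j .$$

For a random matrix $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|_F^2)^{1/2}$.

We process the blocks one at a time. For $j=0,\dots,p$ we construct a psd operator $Z_j$ on $H_j$, depending on $\lambda_1,\dots,\lambda_j$ and $S_{j+1},\dots,S_p$, with two properties.

(a) Its $r\times r$ diagonal submatrix at $(y_1,\dots,y_j)$ equals
$$\frac{\mathbb E[B_S\mid\lambda_{\le j},\,y_{\le j},\,S_{>j}]}{|Y_1|\cdots|Y_j|}.$$

(b) When its arguments are independent and uniform, $\|W_jZ_jW_j\|_{\rm rms}\le(1+1/p)^j\sqrt r$.

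Start with $Z_0=B_S$. Given $Z_{j-1}$, put $X=W_{j-1}Z_{j-1}W_{j-1}$ and hold fixed all its arguments except $S_j$. Let

$$K=\mathbb E[X\mid\lambda_j,y_j],\qquad\bar K=\mathbb E_{S_j}X .$$

For each $\lambda_j$, form $\Phi:H_{j-1}\to H_j$ by stacking the matrices $\sqrt{K/|Y_j|}$ over all $y_j\in Y_j$. Set

$$Z_j=(W_{j-1}^{-1}\otimes I)\,\Phi\Phi^{\mathsf T}\,(W_{j-1}^{-1}\otimes I).$$

Its diagonal submatrix at $y_j$ is $\mathbb E[Z_{j-1}\mid\lambda_j,y_j]/|Y_j|$, which proves (a).

For (b), we have $W_jZ_jW_j=(I\otimes\Lambda_j)\Phi\Phi^{\mathsf T}(I\otimes\Lambda_j)$. This has the same Frobenius norm as

$$\Phi^{\mathsf T}(I\otimes\Lambda_j^2)\Phi=\mathbb E_{y_j}K+(\omega-1)\Big(\mathbb E_{y_j}K-\big(\mathbb E_{y_j}\sqrt K\big)^2\Big).$$

The matrix in large parentheses is psd. Adding the psd matrix $(\mathbb E_{y_j}\sqrt K-\sqrt{\bar K})^2$ turns it into $\mathbb E_{y_j}(\sqrt K-\sqrt{\bar K})^2$. The Frobenius norm is monotone on psd matrices, so Lemma 4.1 gives

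$$\|W_jZ_jW_j\|_F\le\mathbb E_{y_j}\|K\|_F+\omega\,\mathbb E_{y_j}\|K-\bar K\|_F .$$

Take root mean squares over all arguments. Jensen's inequality bounds the first term by $\|X\|_{\rm rms}$. Lemma 2.3, applied to each entry of $X-\bar K$, bounds the second by $\omega\sigma\|X\|_{\rm rms}$. This proves (b).

Finally, $Z_p$ depends only on $\lambda$. Let $\Psi(y)$ be $\sqrt{|Y|}$ times the $r$ rows of $\sqrt{Z_p}$ indexed by $y$. Property (a) gives the required identity.

Let $\Pi_\ell$ be the orthogonal projection of $H_p$ onto level $\ell$. It has rank at most $rp^{3\ell}$, and $W_p$ multiplies its range by $\omega^{\ell/2}$. The mean squared norm of level $\ell$ of $\Psi$ is therefore

$$\operatorname{tr}(\Pi_\ell Z_p)=\omega^{-\ell}\operatorname{tr}(\Pi_\ell W_pZ_pW_p)\le\omega^{-\ell}\sqrt{rp^{3\ell}}\;\|W_pZ_pW_p\|_F .$$

Sum over $\ell>d$ and average over $\lambda$. By (b), the result is at most $3r\sum_{\ell>d}p^{-18.5\ell}\le rp^{-18d}$. Some $\lambda$ does at least as well as the average. ■

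**4.2 The lower bound.** We use the following form of the factorization theorem [4, 11]. Suppose $Q$ has size $R$, and finitely many affine functions are nonnegative on $Q$. Then their values at finitely many points of $Q$ can be written as $\operatorname{tr}(AB)$, with a psd matrix $A$ for each point and a psd matrix $B$ for each function, all of order $r=R+1$.

If these values are at most $m$, the factors can be chosen so that every $A$ has eigenvalues at most $rm$ and every $B$ has eigenvalues at most 1. This rescaling is from [5]; see also [8, Corollary 6.8].

THEOREM 4.3. *Let $\gamma=1/2000$, let $n$ be sufficiently large, and let $U$ be an integer with $2\le U\le2^{n^\gamma}$. There is a transportation network with at most $n$ vertices and capacities at most $U$ on which every relaxation of size at most $2^{n^\gamma}$ has ratio at least $(1-n^{-\gamma})U$. The same bound holds if the link capacity is raised to any $\bar u\ge U$.*

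*Proof.* Use the network of Section 2.4 with $d=\lceil4n^\gamma\rceil$. Then $d\ge4\log_2U$, and $n_0\le d^{1536}\le n$ for large $n$. When $\bar u=U$, all capacities are at most $U$.

Put $\varepsilon=(1+2/d)/U$. Suppose that a relaxation $Q$ of size at most $2^d$ has ratio at most $1/\varepsilon$. By (2.2), each function $c_S\cdot x-\varepsilon$ is nonnegative on $Q$. Its value at $F_\lambda$ is at most $n_0$, since the links of $F_\lambda$ form a forest. So

$$c_S(F_\lambda)-\varepsilon=\operatorname{tr}(A_\lambda B_S)$$

for psd matrices of order $r\le2^d+1$. The eigenvalues of $A_\lambda$ are at most $rn_0$, and those of $B_S$ are at most 1.

Take $\lambda$ and $\Psi$ from Lemma 4.2, and put $\Theta(y)=\sqrt{A_\lambda}\,\Psi(y)$. Average the factorization over $S$ given $\lambda$ and $y$. By (2.3),

$$M(y)-\varepsilon=\|\Theta(y)\|_F^2\qquad\text{for every }y\in Y.$$

Let $P=\Theta-\Theta^{>d}$. Lemma 4.2 gives $\|\Theta-P\|_{\rm rms}\le r\sqrt{n_0}\,p^{-9d}$. Also $\|P\|_{\rm rms}\le\|\Theta\|_{\rm rms}\le\sqrt{n_0}$. By Cauchy–Schwarz,

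$$\mathbb E_y\Big|M(y)-\varepsilon-\|P(y)\|_F^2\Big|\le\|\Theta-P\|_{\rm rms}\,\|\Theta+P\|_{\rm rms}\le2rn_0\,p^{-9d}.$$

The function inside the absolute value has degree at most $2d$, and $\|P\|_F^2$ is a sum of squares of functions of degree at most $d$. Parts 1 and 3 of Theorem 3.2 now give

$$L(M)-\varepsilon\ge-2rn_0\,p^{-d}.$$

Part 2 gives $L(M)-\varepsilon\le-1/(dU)$. Hence $p^d\le2rn_0\,dU$. This is false for large $d$, because $p\ge d^{10}$, $n_0\le p^{128}$, $r\le2^d+1$ and $U\le2^d$.

The ratio therefore exceeds $U/(1+2/d)$, which is at least $(1-n^{-\gamma})U$. ■

COROLLARY 4.4. *For all sufficiently large $n$, there is a network with at most $n$ vertices on which the basic LP with KC inequalities has ratio at most 2, while every relaxation of size at most $2^{n^\gamma}$ has ratio at least $2^{n^\gamma-1}$.*

*Proof.* Take $U=\lfloor2^{n^\gamma}\rfloor$ and $\bar u=D$. Some vertex has weight $U$, so $D\ge U$. Apply Theorems 2.2 and 4.3. ■

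**4.3 Fixed Charge Network Flow.** Direct the edges of our network from $s$ to the positive vertices, from positive to negative vertices, and from the negative vertices to $t$. Each $F_\lambda$ remains feasible, and (2.2) still holds. The proof of Theorem 4.3 uses no other fact about feasibility, so the theorem holds for these directed networks too.

A relaxation that also has flow variables projects to a relaxation of the same size in the design variables. Taking fixed costs $c_S$ and zero per-unit costs therefore gives the bound of Theorem 4.3 for cost-independent relaxations of fixed charge network flow, for the same sizes and the same range of $U$.
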